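# Submodular Clustering beyond 1 − 1/e via Second-Closest Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular clustering, one places $k$ centers in a metric space to maximize $\sum_{p\in P}\phi(d(U,p))$, where $U$ is the set of centers and $\phi$ is a non-increasing service function. Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi proved that, assuming $\mathrm{P}\ne\mathrm{NP}$, the ratio $1-1/e$ can be beaten exactly when $\inf_x\phi(2x)/\phi(x)>0$. Their main step is a long case analysis showing that greedy achieves $1-1/e+\Omega(\eta^2)$, where $\eta=\inf_x\phi(3x)/\phi(x)$. We replace that analysis by two inequalities about one number: the total service that points receive from their second-closest optimal centers. The proof takes about a page and gives the explicit ratio $1-1/\sqrt{e^2+\eta^2}$. A separate extension improves the additive gain to $\Omega(\eta)$, which is optimal up to a constant factor.

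## 1 Introduction

Many clustering and location problems reward a solution for being near the data. *Submodular clustering* [BHP20] models the reward by a non-increasing *service function* $\phi:\mathbb R^{\ge0}\to\mathbb R^{\ge0}$. The input consists of points $P$ and candidate centers $\mathcal U$ in a metric space, together with a budget $k$. One seeks $U\subseteq\mathcal U$ with $|U|\le k$ maximizing

$$f(U)=\sum_{p\in P}\phi(d(U,p)).$$

This function is monotone and submodular, so greedy has ratio $1-1/e$ [NWF78]. Banihashem et al. [BBE+26] determined the service functions for which a better ratio is possible, and showed that for these functions greedy already achieves one. Their analysis sorts the centers chosen in a short time window into four classes and runs through twenty-two lemmas. We know of no other proof.

**Question.** *Is there a short reason why greedy beats $1-1/e$ when $\phi$ decays slowly?*

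### 1.1 Our contributions

We give such a reason. With the convention $0/0=1$, let

$$\gamma=\inf_{x\ge0}\frac{\phi(2x)}{\phi(x)},\qquad \eta=\inf_{x\ge0}\frac{\phi(3x)}{\phi(x)}.$$

Let $\gamma_{\mathbb Q}$ and $\eta_{\mathbb Q}$ be the same infima over positive rational $x$. The theorem we reprove is the following.

**Theorem 1** ([BBE+26]). *Assume $\mathrm P\ne\mathrm{NP}$ and fix $\phi$. Submodular clustering has a polynomial-time $(1-1/e+c)$-approximation for some constant $c>0$ if and only if $\gamma>0$.*

The positive direction in [BBE+26] is a greedy guarantee of $1-1/e+c\eta^2$ with an unspecified absolute constant $c$. We obtain it in closed form.

**Theorem 2.** *For every $\phi$, every instance and every way of breaking ties, greedy has approximation ratio at least*

$$1-\frac1{\sqrt{e^2+\eta^2}}\ \ge\ 1-\frac1e+\frac{\eta^2}{45}.$$

The proof of Theorem 2, in Section A, is our main contribution. It needs no classification of centers, no time window and no separate treatment of small $k$. It invokes no outside result.

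The negative direction was already short. Part (a) below is Theorem 3 of [BBE+26], and we prove it by their reduction. Part (b) is a small variation.

**Theorem 3.** *Fix $\phi$. In each of the following settings, if $\rho<1$ and $0<\epsilon<(1-\rho)/e$, then achieving ratio $1-1/e+\rho/e+\epsilon$ is NP-hard:*

- *(a) $\rho=\gamma_{\mathbb Q}$, on instances with $\mathcal U=P$;*
- *(b) $\rho=\eta_{\mathbb Q}$, on instances with an arbitrary candidate set $\mathcal U$.*

Banihashem et al. leave open the quantitative gap between their approximation and hardness bounds. Our method also addresses this, in an extension that Theorem 1 does not need.

**Theorem 4.** *Greedy has approximation ratio at least $1-1/e+\eta/150$. If all distances are rational, $\eta$ may be replaced by $\eta_{\mathbb Q}$.*

**Remark 5.** Assuming $\mathrm P\neq\mathrm{NP}$, Theorems 3(b) and 4 place the best polynomial-time ratio on rational instances at $1-1/e+\Theta(\eta_{\mathbb Q})$, with absolute implied constants. We do not claim matching bounds under the restriction $\mathcal U=P$.

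## 2 Related work

**Clustering.** The closest work is [BBE+26], and our analysis of greedy keeps two of its ideas. One is the triangle-inequality estimate of its Lemmas 24 and 25, which we reprove as Lemma 6. The other is that overlap among optimal centers speeds up greedy (its Lemma 26), which we express as Lemma 8. The simplification comes from Lemma 7, which bounds the entire final loss of greedy by this overlap. Mapping each center to its nearest center in another solution is familiar from local search for $k$-median; see, for example, [AGK+04] and the analyses that followed it.

**Submodular optimization.** Ordering an optimal solution so that each greedy step competes with its own optimal element is a classical device for matroid constraints; see [CC84]. Badanidiyuru, Kleinberg and Lee [BKL12, Theorem 4.2] showed that greedy has ratio $1-(1-1/m)^m$ for maximum coverage with *covering multiplicity* $m$. Roughly, this means that each chosen set meets the optimal union inside $m$ optimal sets. Our Lemmas 7 and 10 are metric analogues of that theorem with an additive error term, for $m=1$ and for general $m$ respectively. Schoenebeck, Tao and Yu [STY20] also use overlap among optimal sets to improve the greedy bound for coverage.

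**Service maximization.** Backurs and Har-Peled [BHP20] gave an approximation scheme in Euclidean space of fixed dimension. He, Cheng and Dong [HCD26] study planar versions in which the decay varies between points. All hardness results here rest on Feige's theorem [Fei98]. The distances $x$ and $3x$ in Theorem 3(b) follow the reduction of Guha and Khuller for facility location [GK98].

## 3 Preliminaries

**Problem setting.** We use the model of [BBE+26]. The sets $P$ and $\mathcal U$ are finite and listed in the input, and $1\le k\le|\mathcal U|$. The function $\phi$ is fixed. Running-time claims assume that marginal gains can be computed and compared in polynomial time. Hardness refers to deterministic algorithms and rational distances.

By definition, $\phi(2x)\ge\gamma\phi(x)$ and $\phi(3x)\ge\eta\phi(x)$ for all $x\geq 0$. As noted in [BBE+26],

$$\gamma^2\le\eta\le1\qquad\text{and}\qquad\gamma_{\mathbb Q}^2\le\gamma. \tag{1}$$

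Indeed, $\phi(3x)\ge\phi(4x)\ge\gamma^2\phi(x)$. Also, for $x>0$ and any rational $y\in[x/2,x]$, we have $\phi(2x)\ge\phi(4y)\ge\gamma_{\mathbb Q}^2\phi(y)\ge\gamma_{\mathbb Q}^2\phi(x)$.

**The greedy algorithm.** Write $f(u,p)=\phi(d(u,p))$ and $f(S,p)=\max_{u\in S}f(u,p)$, with $f(\varnothing,p)=0$. With $x^+=\max\{x,0\}$, the marginal gain of a center is

$$f(u\mid S)=f(S\cup\{u\})-f(S)=\sum_{p\in P}\big(f(u,p)-f(S,p)\big)^+.$$

In step $t$, greedy adds a center $u_t$ of largest marginal gain. Let $\mathtt{alg}_t=\{u_1,\dots,u_t\}$ and $F_t=f(\mathtt{alg}_t)$. Then $F_0=0$ and

$$F_t-F_{t-1}\ge f(u\mid\mathtt{alg}_{t-1})\qquad\text{for every }u\in\mathcal U. \tag{2}$$

**Notation.** Fix an optimal solution $\mathtt{opt}$ with exactly $k$ centers. Instances of value zero are trivial, so in analyzing greedy we scale $\phi$ to make $f(\mathtt{opt})=1$. The *final gap* is $g=1-F_k$.

For each point $p$, list the centers of $\mathtt{opt}$ by increasing distance from $p$, breaking ties arbitrarily. Let $b_1(p)\ge b_2(p)\ge\cdots$ be the services they give to $p$, with $b_j(p)=0$ for $j>k$. Put

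$$B_j=\sum_{p\in P}b_j(p).$$

Thus $B_1=1$. We call $B_2$ the *backup service*. For $o\in\mathtt{opt}$, let $\mathtt{zone}(o)$ be the set of points whose list begins with $o$. The zones partition $P$.

## 4 Overview of proof

**Recap: standard analysis.** The usual argument averages (2) over $\mathtt{opt}$ and credits each point only to its closest optimal center. It obtains $k(F_t-F_{t-1})\ge1-F_{t-1}$, and hence $g\le1/e$.

**Small backup service.** Suppose that a greedy center $u$ serves a point $p\in\mathtt{zone}(o)$ well, but the optimal center nearest to $u$ is not $o$. By the triangle inequality, that other center is a good backup for $p$. So when $B_2$ is small, each greedy center affects essentially one zone. We can then match the $k$ steps to the $k$ zones so that each zone is still nearly intact at its step. This gives

$$B_2\ge\eta g.$$

**Large backup service.** Crediting each point to its two closest optimal centers strengthens the standard inequality to

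$$k(F_t-F_{t-1})\ge1-F_{t-1}+(B_2-F_{t-1})^+.$$

Both inequalities hold on every instance. Substituting the first into the second and integrating gives $e^2g^2\le1-\eta^2g^2$, which is Theorem 2.

**Hardness of approximation.** Given a coverage instance, put each element at distance $x$ from the sets containing it, and at distance $2x$ or $3x$ from the other sets. For a suitable $x$, an uncovered element receives about a $\rho$ fraction of the service of a covered one. Feige's threshold then becomes $1-1/e+\rho/e$.

Sections A and B contain the complete proofs of Theorems 1–3. Section C proves Theorem 4.

## A Improved approximation ratio

### A.1 Preliminary tools

The metric enters only through the following estimate.

**Lemma 6.** *If centers $u,o,o'$ satisfy $d(u,o')\le d(u,o)$, then every point $p$ satisfies*

$$f(o',p)\ge\eta\min\{f(u,p),f(o,p)\}.$$

*Proof.* Let $r=\max\{d(u,p),d(o,p)\}$. Then

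$$d(o',p)\le d(o',u)+d(u,p)\le d(o,u)+d(u,p)\le3r.$$

Hence $f(o',p)\ge\phi(3r)\ge\eta\phi(r)$, and $\phi(r)$ is the stated minimum. □

### A.2 Small backup service

**Lemma 7.** *$B_2\ge\eta g$.*

*Proof.* We may assume $\eta>0$. Let $\pi(u)$ be a center of $\mathtt{opt}$ nearest to $u$. List $\mathtt{opt}$ as $o_1,\dots,o_k$ by taking $o_t=\pi(u_t)$ if that center is not yet listed, and any unlisted center otherwise. Then $\pi(u_s)\in\{o_1,\dots,o_s\}$, so $\pi(u_s)\ne o_t$ whenever $s<t$.

Fix $t$ and $p\in\mathtt{zone}(o_t)$. For each $s<t$, the center $\pi(u_s)$ is not first on the list of $p$. Lemma 6 therefore gives

$$b_2(p)\ge f(\pi(u_s),p)\ge\eta\min\{f(u_s,p),b_1(p)\}.$$

Maximizing over $s<t$ yields

$$\min\{f(\mathtt{alg}_{t-1},p),b_1(p)\}\le b_2(p)/\eta,$$

which also holds trivially for $t=1$. Now apply (2) to $o_t$, keep only the points of its zone, and use $(x-y)^+=x-\min\{x,y\}$:

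$$F_t-F_{t-1}\ge\sum_{p\in\mathtt{zone}(o_t)}\big(b_1(p)-f(\mathtt{alg}_{t-1},p)\big)^+\ge\sum_{p\in\mathtt{zone}(o_t)}\Big(b_1(p)-\frac{b_2(p)}\eta\Big).$$

Summing over $t$ gives $F_k\ge1-B_2/\eta$. □

### A.3 Large backup service

**Lemma 8.** *For $1\le t\le k$,*

$$k(F_t-F_{t-1})\ge\sum_{j\ge1}(B_j-F_{t-1})^+.$$

*Proof.* Sum (2) over $\mathtt{opt}$ and group the terms by their rank at each point:

$$k(F_t-F_{t-1})\ge\sum_{o\in\mathtt{opt}}f(o\mid\mathtt{alg}_{t-1})=\sum_{j\ge1}\sum_{p\in P}\big(b_j(p)-f(\mathtt{alg}_{t-1},p)\big)^+.$$

The inner sum is nonnegative and is at least $B_j-F_{t-1}$. □

The term $j=1$ alone says that $1-F_t\le(1-1/k)(1-F_{t-1})$. This recovers the classical bound

$$g\le(1-1/k)^k\le1/e. \tag{3}$$

### A.4 Putting everything together

*Proof of Theorem 2.* We may assume $g>0$. Put $q=\eta g$. Then $q\le B_2$ by Lemma 7, and $q\le1/e<F_k$ by (3). The function

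$$h(x)=1-x+(q-x)^+$$

is positive and decreasing on $[0,F_k]$. By Lemma 8, $F_t-F_{t-1}\ge h(F_{t-1})/k$. Therefore

$$1\le\sum_{t=1}^k\frac{F_t-F_{t-1}}{h(F_{t-1})}\le\int_0^{F_k}\frac{dx}{h(x)}. \tag{4}$$

The integral equals

$$\int_0^q\frac{dx}{1+q-2x}+\int_q^{1-g}\frac{dx}{1-x}=\frac12\ln\frac{1+q}{1-q}+\ln\frac{1-q}{g}=\ln\frac{\sqrt{1-q^2}}{g}.$$

Thus $e^2g^2\le1-q^2=1-\eta^2g^2$. In other words, $g\le1/w$ with $w=\sqrt{e^2+\eta^2}$. Finally, $w<2.9$, so

$$\frac1e-\frac1w=\frac{\eta^2}{ew(w+e)}\ge\frac{\eta^2}{45}.\qquad\square$$

## B Hardness of approximation

We use one external result, the same one on which the hardness proof of [BBE+26] rests.

**Theorem 9** ([Fei98]; see also [KPV13, Section 2]). *Fix $0<\delta<1/e$. Given a family $L$ of subsets of a finite set $R$ and an integer $k\le|L|$, it is NP-hard to distinguish the following two cases.*

- *YES: some $k$ members of $L$ cover $R$.*
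- *NO: any $k$ members of $L$ cover at most a $1-1/e+\delta$ fraction of $R$.*

*Proof of Theorem 3.* Let $\lambda=2$ in setting (a) and $\lambda=3$ in setting (b). Put $\delta=\epsilon/3$. Since $\rho+\delta<1$, there is a rational $x>0$ with $\phi(x)>0$ and

$$\sigma:=\phi(\lambda x)/\phi(x)\le\rho+\delta.$$

Fix an integer $C\ge2\phi(0)/(\delta\phi(x))$. Both $x$ and $C$ are constants.

Given an instance from Theorem 9, replace each element by $C|L|$ copies. This preserves all coverage fractions. Afterwards, $n=|R|$ satisfies $2|L|\phi(0)\le\delta n\phi(x)$.

Define distances between distinct members of $L\cup R$ as follows:

- $x$ between a set and an element that it contains;
- $\lambda x$ between a set and any other element;
- $2x$ between two sets or two elements.

Only a triangle with sides $x,x,3x$ could violate the triangle inequality. There is none, because two steps of length $x$ lead from a set to a set or from an element to an element. Take $P=L\cup R$. Take $\mathcal U=P$ in setting (a) and $\mathcal U=L$ in setting (b).

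Let $S$ be a feasible solution, and let $\theta$ be the fraction of $R$ covered by $S\cap L$. The at most $2|L|$ points of $L\cup S$ receive total service at most $\delta n\phi(x)$. Every other point receives $\phi(x)$ if it is covered, and at most $\sigma\phi(x)$ otherwise. So if $\theta\le1-1/e+\delta$, then

$$\frac{f(S)}{n\phi(x)}\le\delta+\sigma+(1-\sigma)\theta\le1-\frac1e+\frac\sigma e+2\delta<1-\frac1e+\frac\rho e+\epsilon.$$

In the YES case the optimum is at least $n\phi(x)$. An algorithm with the stated ratio must then return a solution with $\theta>1-1/e+\delta$. In the NO case no such solution exists. Computing $\theta$ therefore distinguishes the two cases. □

*Proof of Theorem 1.* If $\gamma>0$, then (1) and Theorem 2 show that greedy has ratio at least $1-1/e+\gamma^4/45$. If $\gamma=0$, then $\gamma_{\mathbb Q}=0$ by (1). Theorem 3(a) then excludes every constant improvement over $1-1/e$, even when $\mathcal U=P$. □

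Likewise, $\gamma<1$ implies $\gamma_{\mathbb Q}<1$, so in that case there is no PTAS unless $\mathrm P=\mathrm{NP}$. This recovers Theorem 4 of [BBE+26].

## C Asymptotically tight approximation ratio

To prove Theorem 4, we associate each greedy center with its $m$ nearest optimal centers and use $B_{m+1}$ in place of $B_2$. By (3), we may assume $\eta>0$. We may also assume $g>0$. The next lemma generalizes Lemma 7.

**Lemma 10.** *For every integer $m\ge1$,*

$$g\le\Big(1-\frac1m\Big)^m+\frac{B_{m+1}}{m\eta}.$$

*Proof.* For $m\ge k$ this follows from (3), since $(1-1/m)^m$ increases with $m$. So assume $m<k$ and put $\ell=k/m$.

For the analysis, let greedy continue beyond step $k$, repeating a center once all have been chosen. Its gains are non-increasing and still satisfy (2). Define

$$c(p)=b_{m+1}(p)/\eta,\qquad H_t=\sum_{p\in P}\min\{f(\mathtt{alg}_t,p),c(p)\}.$$

Extend $F_t$ and $H_t$ to real $t\ge0$ by linear interpolation. Then $F$ is concave, while $H$ is non-decreasing with $0\le H_t\le B_{m+1}/\eta$. We claim that for all real $t\ge0$,

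$$m(F_{t+\ell}-F_t)\ge1-F_t-\big(H_{t+\lfloor\ell\rfloor}-H_t\big). \tag{5}$$

Between consecutive integers, $F_{t+\ell}$ is concave in $t$ and all other terms of (5) are affine. It therefore suffices to prove (5) for integer $t$.

Let $N(u)$ be a set of $m$ centers of $\mathtt{opt}$ nearest to $u$. List $\mathtt{opt}$ as $o_1,\dots,o_k$ by writing down $N(u_{t+1}),\dots,N(u_{t+\lfloor\ell\rfloor})$ in turn, skipping repeats, and then the remaining centers. Thus $N(u_{t+j})\subseteq\{o_1,\dots,o_{jm}\}$ for $1\le j\le\lfloor\ell\rfloor$. Put

$$\tau(i)=t+\lfloor(i-1)/m\rfloor\le t+\lfloor\ell\rfloor.$$

Then $o_i\notin N(u_s)$ whenever $t<s\le\tau(i)$.

Fix $i$ and $p\in\mathtt{zone}(o_i)$. For each such $s$, apply Lemma 6 with $u=u_s$ and $o=o_i$, letting $o'$ range over the $m+1$ centers of $N(u_s)\cup\{o_i\}$. This gives

$$\min\{f(u_s,p),b_1(p)\}\le c(p). \tag{6}$$

Write $y=f(\mathtt{alg}_t,p)$ and $z=f(\mathtt{alg}_{\tau(i)},p)$. Then

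$$(b_1(p)-z)^+\ge b_1(p)-y-\big(\min\{z,c(p)\}-\min\{y,c(p)\}\big). \tag{7}$$

This is immediate if $z=y$. Otherwise $z=f(u_s,p)$ for some $t<s\le\tau(i)$. Then (6) shows that the left side is at least $b_1(p)-\min\{z,c(p)\}$, which is at least the right side.

Inequality (7) remains true if, on its right side, $z$ is increased to $f(\mathtt{alg}_{t+\lfloor\ell\rfloor},p)$. Summing over $p\in\mathtt{zone}(o_i)$ and over $i$, and using (2), gives

$$\sum_{i=1}^k\big(F_{\tau(i)+1}-F_{\tau(i)}\big)\ge1-F_t-\big(H_{t+\lfloor\ell\rfloor}-H_t\big).$$

By interpolation, the $i$-th summand equals $m(F_{t+i/m}-F_{t+(i-1)/m})$. The sum telescopes, which proves (5).

Since $H$ is non-decreasing, (5) implies

$$1-F_{t+\ell}\le\Big(1-\frac1m\Big)(1-F_t)+\frac{H_{t+\ell}-H_t}{m}.$$

Applying this at $t=0,\ell,\dots,(m-1)\ell$ yields $g\le(1-1/m)^m+H_k/m$, and the lemma follows. □

*Proof of Theorem 4.* Take $m=\lceil10/\eta\rceil$, so that $10\le m\le11/\eta$. It suffices to show that $eg\le1-1/(5m)$, because then

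$$g\le\frac1e-\frac{\eta}{55e}\le\frac1e-\frac\eta{150}.$$

Suppose first that $B_{m+1}\le1/m$. Lemma 10 and the bound $(1-1/m)^m\le e^{-1-1/(2m)}$ give

$$eg\le e^{-1/(2m)}+\frac e{10m}\le1-\frac1{2m}+\frac1{8m^2}+\frac e{10m}\le1-\frac1{5m}.$$

Otherwise $B_2,\dots,B_{m+1}$ all exceed $1/m$. By Lemma 8, inequality (4) then holds with $h(x)=1-x+(1-mx)^+$. Since $1/m<F_k$, evaluating the integral gives

$$1\le\frac1{m+1}\ln\frac2{1-1/m}+\ln\frac{1-1/m}g.$$

Rearranging,

$$\ln(eg)\le\frac{\ln2+m\ln(1-1/m)}{m+1}\le-\frac{1-\ln2}{m+1}\le-\frac1{4m}.$$

Hence $eg\le e^{-1/(4m)}\le1-1/(5m)$ in this case too.

Finally, the inequality $\phi(3r)\ge\eta\phi(r)$ was used only in Lemma 6, where $r$ is a distance of the instance. If all distances are rational, the whole argument therefore holds with $\eta_{\mathbb Q}$ in place of $\eta$. □
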